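\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assum}{Assumption}

\begin{document}
\title{\Large\bf An exact transfer principle for proximal primal-dual methods in linearly constrained multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which worst-case estimates of a single objective proximal primal-dual method with fixed coefficients remain true for arbitrarily many finite convex objectives under linear constraints. The estimates are dimension-free, linear in the objective values and quadratic in the iterates. In the multiobjective method, each step compares the objectives with averages of their past values, whose weights form a matrix $P$. A single objective proof is described by a matrix $B$. For methods that do not identically repeat a point, an estimate survives if and only if it has a proof for which $B(I-P)^{-1}$ is nonnegative off the diagonal. Thus the usual comparison with the last iterate preserves only proofs that look back at most one step. We apply this to the Chambolle--Pock method. With the usual comparison, it can have attracting cycles on quadratic problems whenever its extrapolation parameter is below $1/2$. With the comparison dictated by the proof, bounded level sets and an explicit step size bound, it has the ergodic rate $\mathcal O(1/k)$ and its primal iterates converge. For proximal gradient steps we prove the sufficiency part of the principle, and we give an accelerated flow and scheme for composite objectives.
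\end{abstract}

\section{Introduction}
Budget, conservation and consensus conditions lead to multiobjective problems of the form
\begin{equation}\label{eq:P}\tag{LCMOP}
\min_{x\in\R^n}F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t. }Ax=b.
\end{equation}
Here $A\in\R^{r\times n}$, the set $\Omega=\{x:Ax=b\}$ is nonempty, and each $f_j:\R^n\to\R$ is convex and possibly nonsmooth.

Luo, Shu and Yang \cite{LSY} derived a flow and a method for \eqref{eq:P} from the single objective primal-dual flow of \cite{Luo}. They replace the gradient by a convex combination of the gradients of those objectives that currently improve the least. The scalar Lyapunov estimate survives this substitution, although the multiobjective Lagrangian gap in it can be negative. Which other single objective guarantees survive, and what can be done about those that do not?

We answer these questions for methods built from the step
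\begin{equation}\label{eq:step}
x_k=\argmin_{x\in\R^n}\Big\{\max_{1\le j\le m}[f_j(x)-\rho_{k,j}]+\frac{\nm{x-u_k}^2}{2\tau_k}\Big\},\qquad
\rho_k=\sum_{l<k}p_{kl}F(x_l).
\end{equation}
The point $u_k$ carries the multiplier, momentum or anchor terms of a single objective method. The \emph{reference} $\rho_k$ is a convex combination of earlier objective vectors, usually $F(x_{k-1})$. A single objective proof is a weighted sum of subgradient inequalities, and its weights form a matrix $B$. We show that everything is decided by the signs of the entries of $B(I-P)^{-1}$, where $P=(p_{kl})$.

\subsection{Single objective optimization problems}
The description of worst-case estimates by weighted sums of inequalities comes from the performance estimation approach of Drori and Teboulle \cite{DT}. Taylor et al.\ \cite{THG} made it exact through convex interpolation, and Bousselmi et al.\ \cite{BHG} included linear operators. See \cite{SW} for a recent matrix treatment. The single objective part of our main theorem is a version of this known duality.

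Our main example is the method of Chambolle and Pock \cite{CP}. Under suitable step size bounds, Banert et al.\ \cite{BUG} proved its convergence for extrapolation parameters above $1/2$, and Upadhyaya \cite{Upa} covered the range $(0,1/2]$.

\subsection{Multiobjective optimization problems}
Steps that minimize the worst change among the objectives go back at least to Fliege and Svaiter \cite{FS}. They underlie the proximal gradient methods of Tanabe et al.\ \cite{TFY1,TFY2}, the flows in \cite{SP,LTY}, and the recent works \cite{Huang,JL}. In these papers the scalar analysis is redone for each method. Both \cite{LSY} and \cite{Huang} point out that the missing sign of the gap obstructs a literal translation. Sampaio \cite{Sam} transfers scalar lower bounds. For constrained problems we also mention the augmented Lagrangian method of \cite{CL}.

If the reference is frozen at $F(x_0)$, then \eqref{eq:step} is a single objective method for a Pascoletti--Serafini scalarization \cite{PS}. Convergence estimates are then inherited trivially, but an objective may give back what it has gained. Averaged references appear in nonmonotone line searches \cite{ZH,MFY}. We know of no earlier characterization of the estimates that a moving reference preserves. Our contributions are as follows.
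\begin{itemize}
\item {\bf Exact transfer principle.} For proximal methods with fixed coefficients that do not identically repeat a point, Theorem~\ref{thm:main} characterizes the dimension-free estimates of the form \eqref{eq:est} that hold for every number of objectives. It covers every reference rule. The estimates include bounds on gaps and residuals, and descent inequalities for all objectives at once.
\item {\bf Canonical references.} The usual rule admits only proofs that look back at most one step (Corollary~\ref{cor:last}). Every proof of a gap or residual bound determines a rule under which the bound holds with the same constants. For irreducible proofs, this rule is extremal among the compatible ones (Theorem~\ref{thm:canon}).
\item {\bf Cycling and its repair.} With the usual rule, the Chambolle--Pock method can cycle when its extrapolation parameter is below $1/2$. With the canonical rule, bounded level sets and the step size bound \eqref{eq:size}, it has the ergodic rate $\mathcal O(1/k)$ and its primal iterates converge for every parameter in $(0,1]$.
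\item {\bf Accelerated methods.} Under bounded level sets, we obtain the rate $\mathcal O(1/k)$ for the KKT residual of an anchored method. We extend the sufficiency part of the principle to proximal gradient steps, and the flow and scheme of \cite{LSY} to composite objectives.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:pre} defines methods, estimates and certificates. Section~\ref{sec:main} proves the transfer principle. Section~\ref{sec:cp} treats the Chambolle--Pock method and Section~\ref{sec:acc} the accelerated methods. Section~\ref{sec:end} lists what remains open.

\section{Preliminary}\label{sec:pre}
\subsection{Notation}
Inequalities between vectors are componentwise, $\one$ is the vector of ones, and $\Delta_m$ is the unit simplex. For $\rho\in\R^m$ put $\Phi_\rho(x)=\max_j[f_j(x)-\rho_j]$. By the subdifferential formula for a maximum, $q\in\partial\Phi_\rho(x)$ if and only if there is $\lambda\in\Delta_m$ with
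\begin{equation}\label{eq:weight}
q\in\partial\ip{\lambda,F}(x),\qquad \ip{\lambda,F(x)-\rho}=\Phi_\rho(x).
\end{equation}

\subsection{Pareto optimality and merit functions}
A point $x\in\Omega$ is \emph{weakly Pareto optimal} if no point of $\Omega$ is strictly better in every objective. As in \cite{LSY}, we use the feasibility violation $\nm{Ax-b}$ and the quantities
\[
U(x)=\sup_{z\in\Omega}\min_j[f_j(x)-f_j(z)],\qquad
{\rm KKT}(x,\xi)^2=\nm{Ax-b}^2+{\rm dist}(-A^\top\xi,C(x))^2,
\]
where $C(x)$ is the convex hull of $\bigcup_j\partial f_j(x)$. We call $(z,\zeta)$ a \emph{KKT pair for $\rho$} if $z\in\Omega$ and $-A^\top\zeta\in\partial\Phi_\rho(z)$. Then $z$ is weakly Pareto optimal and
\begin{equation}\label{eq:saddle}
\Phi_\rho(x)+\ip{\zeta,Ax-b}\ge\Phi_\rho(z)\qquad\forall x\in\R^n.
\end{equation}
The next assumption is used only in the applications.

\begin{assum}\label{as:level}
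Every $f_j$ has bounded sublevel sets.
\end{assum}

\begin{lemma}\label{lem:R}
Under Assumption~\ref{as:level} there is $R$ such that every $\rho\in\R^m$ has a KKT pair with $\nm z,\nm\zeta\le R$. Moreover, if
\[
\min_j[f_j(x)-f_j(z)]+\ip{\zeta,Ax-b}\le\epsilon
\]
for all $z\in\Omega$ and $\zeta$ with $\nm z\le R$ and $\nm\zeta\le R+1$, then $\nm{Ax-b}\le\epsilon$ and $-R\epsilon\le U(x)\le\epsilon$.
\end{lemma}
\begin{proof}
The finite coercive convex function $\Phi_\rho$ has a minimizer $z$ on $\Omega$, with a multiplier $\zeta$ in the range of $A$. Fix $\hat x\in\Omega$. Since $f_j(z)\le f_j(\hat x)$ for some $j$, the point $z$ is bounded independently of $\rho$. So is $-A^\top\zeta\in C(z)$, and hence so is $\zeta$.

Now take such a pair for $\rho=F(x)$. Then $U(x)=\min_j[f_j(x)-f_j(z)]$, and \eqref{eq:saddle} gives $U(x)+\ip{\zeta,Ax-b}\ge0$. Apply the hypothesis with the multipliers $0$ and $\zeta+v$, $\nm v\le1$.
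\end{proof}

\subsection{Linear methods and reference rules}
Fix a horizon $N\ge1$, a bound $K$ for $\nm A$, and a strong convexity parameter $\mu\ge0$. Put $M=N+1$. A \emph{linear expression} is formed from given vectors by fixed linear combinations and multiplications by $A$ and $A^\top$. A \emph{linear method} consists of step sizes $\tau_k>0$ and linear expressions $u_k$ in $x_0,\xi_0,b,q_1,\dots,q_{k-1}$. Its iterates are
\begin{equation}\label{eq:lin}
x_k=u_k-\tau_kq_k,\qquad 1\le k\le N.
\end{equation}
For one objective $f$, the condition $q_k\in\partial f(x_k)$ makes \eqref{eq:lin} a proximal step.

A \emph{datum} $\D$ consists of a matrix $A$ of any size $r\times n$ with $\nm A\le K$, and vectors $x_0,x_M,q_1,\dots,q_M\in\R^n$ and $\xi_0,\zeta\in\R^r$. We set $b=Ax_M$ and define $x_1,\dots,x_N$ by \eqref{eq:lin}. The pair $(x_M,\zeta)$ serves for comparison. We fix one of two modes: in the \emph{free mode} there is no further condition, and in the \emph{optimal mode} all data satisfy $q_M=-A^\top\zeta$.

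A \emph{reference rule} is a nonnegative strictly lower triangular matrix $P=(p_{kl})_{k,l=0}^M$ whose rows $1,\dots,M$ sum to one. Put
\[
G=(I-P)^{-1}=I+P+\dots+P^M .
\]
This matrix is nonnegative and lower triangular, and $G_{ll}=G_{l0}=1$. The \emph{last-iterate rule} has $p_{k,k-1}=1$, and the \emph{frozen rule} has $p_{k0}=1$.

\begin{definition}
A \emph{$P$-run} consists of a datum, $\mu$-strongly convex objectives $f_1,\dots,f_m$, and weights $\lambda_1,\dots,\lambda_M\in\Delta_m$ such that $(x_k,q_k,\lambda_k,\rho_k)$ satisfies \eqref{eq:weight} for $1\le k\le M$, where $\rho_k=\sum_lp_{kl}F(x_l)$. For $m=1$ the rule is irrelevant, and we speak of a \emph{scalar run}.
\end{definition}
For $k\le N$ this is exactly \eqref{eq:step}. In the free mode, $(x_M,\zeta)$ is any element of $\Omega\times\R^r$. In the optimal mode, it is a KKT pair for $\rho_M$.

\subsection{Estimates and certificates}
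A \emph{quadratic functional} is a fixed linear combination of inner products of linear expressions in the vectors of a datum. An example is
\[
s_{kl}(\D)=\ip{q_k,x_l-x_k}+\frac\mu2\nm{x_l-x_k}^2,\qquad 1\le k\le M,\quad 0\le l\le M,\quad l\ne k.
\]
Let $t\D$ be the datum with all vectors multiplied by $t$, and let $\D\oplus\D'$ be the direct sum, with block diagonal matrix. Every quadratic functional satisfies
\begin{equation}\label{eq:add}
Q(t\D)=t^2Q(\D),\qquad Q(\D\oplus\D')=Q(\D)+Q(\D').
\end{equation}

An \emph{estimate} is an inequality
\begin{equation}\label{eq:est}
\max_{1\le j\le m}\sum_{l=0}^M\nu_lf_j(x_l)+\sum_{l=1}^Nc_l\ip{\lambda_M,F(x_l)-F(x_M)}+Q(\D)\le0,
\end{equation}
where $\sum_l\nu_l=0$, $c_l\ge0$, and $Q$ is a quadratic functional. The first term expresses descent of all objectives; for instance, $F(x_N)\le F(x_k)$ is an estimate. The second term is an objective gap. If the last row of $P$ is proportional to $c$, then by \eqref{eq:weight} it equals
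\begin{equation}\label{eq:gap}
\min_j\sum_lc_l[f_j(x_l)-f_j(x_M)],
\end{equation}
the form used in \cite{LSY}. In the optimal mode it is at least $\sum_lc_lU(x_l)$, because $x_M$ minimizes $\ip{\lambda_M,F}$ on $\Omega$. Distances, residuals and multiplier terms belong to $Q$.

Given numbers $\Lambda_{kl}\ge0$, indexed like $s_{kl}$, define $B=(B_{kl})_{k,l=0}^M$ as follows. Row $0$ is $\nu$. The off-diagonal entries of the other rows are $\Lambda_{kl}$, except that $B_{Ml}=\Lambda_{Ml}+c_l$ for $1\le l\le N$. Their diagonal entries are chosen so that $B\one=0$.

\begin{definition}
We call $\Lambda$ a \emph{certificate} of \eqref{eq:est} if $\one^\top B=0$ and
\begin{equation}\label{eq:cert}
Q(\D)\le\sum_{k,l}\Lambda_{kl}s_{kl}(\D)\quad\text{for every datum }\D .
\end{equation}
It is \emph{compatible} with $P$ if all off-diagonal entries of $BG$ are nonnegative.
\end{definition}
A certificate is an ordinary single objective proof. It adds the inequalities $s_{kl}\le f(x_l)-f(x_k)$ with weights $\Lambda_{kl}$, and $\one^\top B=0$ says that the function values cancel.

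\section{The Transfer Principle}\label{sec:main}
\subsection{Interpolation}
For necessity we exclude methods that always repeat a point.
\begin{assum}\label{as:nr}
For any two distinct indices $k,l\in\{0,\dots,M\}$, some scalar run has $x_k\ne x_l$.
\end{assum}
For example, for the method of Section~\ref{sec:cp} it suffices to take $A=0$, $f(x)=(1+\mu)x^2$, $x_0=1$ and $x_M=0$.

\begin{lemma}\label{lem:slater}
Under Assumption~\ref{as:nr} there are a datum $\D^\circ$ with affinely independent points $x_0,\dots,x_M$, and numbers $\phi_0,\dots,\phi_M$, such that $s_{kl}(\D^\circ)<\phi_l-\phi_k$ for all $k\ge1$ and $l\ne k$.
\end{lemma}
\begin{proof}
A direct sum of scalar runs is a scalar run for the separable sum of their objectives. Hence some scalar run has pairwise distinct points. Add $\epsilon\nm{\cdot-x_M}^2$ to its objective and recompute $q_1,\dots,q_N$. The vector $q_M$ remains a subgradient at $x_M$, and the iterates depend continuously on $\epsilon$. For small $\epsilon>0$ they remain distinct. The new datum $\D$ and its objective values $\phi_l$ then satisfy all the strict inequalities.

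Let $\D'$ have $A=0$, vanishing $x_0,q_M,\xi_0,\zeta$, and linearly independent $q_1,\dots,q_N,x_M$. By \eqref{eq:lin} and $\tau_k>0$, its points are affinely independent. So are those of $\D^\circ=\D\oplus t\D'$, and the strict inequalities persist for small $t>0$.
\end{proof}

The next lemma shows that, in general position, only the weighted values $\ip{\lambda_k,F}$ are constrained by $q_k$.

\begin{lemma}\label{lem:interp}
Let a datum have affinely independent points $x_0,\dots,x_M$. Let $y_0,\dots,y_M\in\R^m$ and $\lambda_1,\dots,\lambda_M\in\Delta_m$ satisfy
\[
\epsilon_{kl}:=\ip{\lambda_k,y_l-y_k}-s_{kl}>0\qquad(k\ge1,\ l\ne k).
\]
Then there are $\mu$-strongly convex $C^\infty$ functions $f_j$ with Lipschitz gradients such that $F(x_l)=y_l$ for all $l$ and $\nabla\ip{\lambda_k,F}(x_k)=q_k$ for $k\ge1$.
\end{lemma}
\begin{proof}
Put $q_0=0$ and $\epsilon_{0l}=1$, and let $V$ be the span of the differences $x_l-x_k$. By affine independence, for each $j$ and $k$ there is a unique $v_{jk}\in q_k+V$ with
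\[
\ip{v_{jk},x_l-x_k}+\frac\mu2\nm{x_l-x_k}^2=y_{l,j}-y_{k,j}-\epsilon_{kl}\qquad(l\ne k).
\]
For $k\ge1$, average these equations with the weights $\lambda_{k,j}$. The vector $\sum_j\lambda_{k,j}v_{jk}-q_k\in V$ is then orthogonal to $V$, so it vanishes. Define
\[
f_j(x)=\max_{0\le k\le M}\Big[y_{k,j}+\ip{v_{jk},x-x_k}+\frac\mu2\nm{x-x_k}^2\Big].
\]
At $x_l$, the $l$-th term equals $y_{l,j}$ and the $k$-th term equals $y_{l,j}-\epsilon_{kl}$. So $f_j(x_l)=y_{l,j}$ and $\nabla f_j(x_l)=v_{jl}$.

The function $f_j-\frac\mu2\nm\cdot^2$ is convex, Lipschitz, and affine near each $x_l$. Convolve it with an even smooth probability density of small compact support. This gives the stated regularity and changes nothing near the $x_l$.
\end{proof}

\subsection{Main theorem}
\begin{theorem}\label{thm:main}
Fix a linear method satisfying Assumption~\ref{as:nr}, a mode, and an estimate \eqref{eq:est}. The estimate holds for all scalar runs if and only if it has a certificate. For every reference rule $P$, the following are equivalent.
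\begin{itemize}
\item[(a)] The estimate holds for all $P$-runs, with any number of objectives.
\item[(b)] It holds for all $P$-runs with $N+2$ objectives that are $C^\infty$ and have Lipschitz gradients.
\item[(c)] It has a certificate compatible with $P$.
\end{itemize}
The implication (c)$\Rightarrow$(a) does not need Assumption~\ref{as:nr}.
\end{theorem}
\begin{proof}
\emph{Step 1: sufficiency.} Let $\Lambda$ be a certificate and consider a $P$-run. Let $\lambda_0$ be a vertex of $\Delta_m$ attaining the maximum in \eqref{eq:est}. By \eqref{eq:weight}, $s_{kl}\le\ip{\lambda_k,F(x_l)-F(x_k)}$. So by \eqref{eq:cert}, the left side of \eqref{eq:est} is at most $\sum_{k,l}B_{kl}\ip{\lambda_k,F(x_l)}$. For $m=1$ this sum is zero.

In general, the definition of the references gives
\begin{equation}\label{eq:green}
F(x_l)=F(x_0)+\sum_{i\ge1}G_{li}\,(F(x_i)-\rho_i).
\end{equation}
Put $E=BG$. Since $B\one=0$ and $\one^\top E=0$,
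\begin{equation}\label{eq:key}
\sum_{k,l}B_{kl}\ip{\lambda_k,F(x_l)}=\sum_{i\ge1}\sum_{k\ne i}E_{ki}\ip{\lambda_k-\lambda_i,F(x_i)-\rho_i}.
\end{equation}
Each inner product on the right is nonpositive, because $\lambda_i$ maximizes $\ip{\cdot,F(x_i)-\rho_i}$ on $\Delta_m$. Hence (c) implies (a). Clearly (a) implies (b).

\emph{Step 2: a convex cone.} Assume (b). Let $\mathcal T$ be the convex cone of matrices $Y=(Y_{jl})_{j,l=0}^M$ for which $Z=Y(I-P)^\top$ satisfies
\begin{equation}\label{eq:T}
Z_{ji}\le Z_{ii}\qquad(0\le j\le M,\ 1\le i\le M).
\end{equation}
We think of $Y_{jl}$ as $f_j(x_l)$, so \eqref{eq:T} says that objective $i$ is active at step $i$. The cone contains every matrix with equal rows. For a datum $\D$ and $Y\in\mathcal T$, set
\[
\epsilon_{kl}=Y_{kl}-Y_{kk}-s_{kl}(\D),\qquad
J=\sum_l\nu_lY_{0l}+\sum_lc_l(Y_{Ml}-Y_{MM})+Q(\D).
\]
By \eqref{eq:add}, the resulting vectors $(\epsilon,J)$ form a convex cone $\mathcal K$ in a finite-dimensional space.

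We claim that no element of $\mathcal K$ has all entries positive. Suppose $(\D,Y)$ gives one. Take $\D^\circ$ and $\phi$ from Lemma~\ref{lem:slater}, and let $Y^\circ$ have all rows equal to $\phi$. Passing to $(\D\oplus t\D^\circ,Y+t^2Y^\circ)$ with small $t>0$, we may assume that the points are affinely independent. Apply Lemma~\ref{lem:interp} with objectives indexed by $0,\dots,M$, with $y_l$ the $l$-th column of $Y$, and with $\lambda_k$ the $k$-th unit vector. By \eqref{eq:T} we obtain a $P$-run with $N+2$ smooth objectives. The left side of \eqref{eq:est} is at least $J>0$ on this run, contrary to (b).

\emph{Step 3: separation.} Separate $\mathcal K$ from the open positive orthant. We obtain a nonzero $(\Lambda,\eta)\ge0$ with $\sum\Lambda_{kl}\epsilon_{kl}+\eta J\le0$ on $\mathcal K$. The pair $(\D^\circ,Y^\circ)$ has all $\epsilon_{kl}>0$, so $\eta\ne0$. Normalize $\eta=1$. Taking $Y=0$ gives \eqref{eq:cert}. Taking a datum with all vectors zero gives
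\begin{equation}\label{eq:BY}
\sum_{k,l}B_{kl}Y_{kl}\le0\qquad\forall\,Y\in\mathcal T.
\end{equation}
The matrices with equal rows form a subspace of $\mathcal T$, so $\one^\top B=0$. Thus $\Lambda$ is a certificate.

Fix $i\ge1$ and $k\ne i$. Let $Y_{kl}=-G_{li}$ for all $l$, and let the other rows of $Y$ vanish. The only nonzero entry of $Z$ is then $Z_{ki}=-1$, so $Y\in\mathcal T$. Now \eqref{eq:BY} gives $(BG)_{ki}\ge0$. Column $0$ of $BG$ is $B\one=0$. This proves (c).

Finally, suppose only that the estimate holds for scalar runs. Repeat Step 2 and the first paragraph of Step 3 with $\mathcal T$ the space of matrices with equal rows, using Lemma~\ref{lem:interp} with $m=1$. This produces a certificate.
\end{proof}

\subsection{The last-iterate rule and the canonical rule}
\begin{corollary}\label{cor:last}
Under Assumption~\ref{as:nr}, an estimate holds for all runs of the last-iterate rule if and only if $c_l=0$ for $l<N$, $\sum_{l\ge i}\nu_l\ge0$ for all $i$, and it has a certificate with
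\[
\Lambda_{kl}=0\qquad\text{whenever }l\le k-2.
\]
It holds for all runs of the frozen rule if and only if it has a certificate and $\nu_l\ge0$ for $l\ge1$. In both cases, sufficiency does not need Assumption~\ref{as:nr}.
\end{corollary}
\begin{proof}
For the last-iterate rule, $(BG)_{ki}=\sum_{l\ge i}B_{kl}$. For $k=0$ this is $\sum_{l\ge i}\nu_l$, and for $1\le k<i$ it is nonnegative. For $i<k$ it equals $-\sum_{l<i}B_{kl}$, which is nonnegative only when all these entries vanish. For the frozen rule, $(BG)_{ki}=B_{ki}$ when $i\ge1$.
\end{proof}

Under the usual rule, then, the subgradient at $x_k$ may be tested against $x_{k-1}$, against later iterates and against the solution. Optimality of the solution may be used only against the final iterate. The Lyapunov argument of \cite{LSY} has this pattern. The classical Fej\'er argument, which uses optimality at every iterate, does not.

The frozen rule admits all of these proofs. However, it cannot bound all objectives by their values at an iterate $x_k$ with $k\ge1$, whatever error term $Q$ is allowed. By \eqref{eq:green}, $G_{li}$ for $l>i$ is the fraction of the change made at step $i$ that is retained in the reference $\rho_l$. The next theorem finds the largest fractions that a given proof permits.

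Let $\Lambda$ be a certificate of an estimate with $\nu=0$. Row $0$ of $B$ vanishes. So does column $0$, since it is nonnegative with sum zero. The rest of $B$ generates a continuous-time Markov chain on $\{1,\dots,M\}$. For this chain started at $k$, define the \emph{canonical rule} by
\[
p_{kl}={\rm Prob}\big(\text{the first visit to }\{1,\dots,k-1\}\text{ is at }l\big),\qquad 1\le l<k,
\]
and let $p_{k0}$ be the probability that there is no such visit.

\begin{theorem}\label{thm:canon}
Every certificate of an estimate with $\nu=0$ is compatible with its canonical rule $P$. Hence the estimate holds for all $P$-runs. If the chain is irreducible, every rule $P'$ compatible with this certificate satisfies $(I-P')^{-1}\le(I-P)^{-1}$ entrywise.
\end{theorem}
\begin{proof}
By the strong Markov property, the successive record minima of the chain have the transition probabilities $p_{kl}$. So for $l,i\ge1$, $G_{li}$ is the probability that the chain started at $l$ first visits $\{1,\dots,i\}$ at $i$, time zero included. This function of $l$ is harmonic on $\{i+1,\dots,M\}$, which means that $(BG)_{ki}=0$ for $k>i$. For $k<i$ we have $G_{ki}=0$, so $(BG)_{ki}=\sum_{l\ne k}B_{kl}G_{li}\ge0$. This proves compatibility.

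Let $G'=(I-P')^{-1}$ and $i\ge1$. The function $h(l)=G'_{li}-G_{li}$ vanishes for $l\le i$, and $(Bh)_k\ge0$ for $k>i$. A positive maximum of $h$ would propagate along every transition of the chain until it reached $\{1,\dots,i\}$. Therefore $h\le0$.
\end{proof}

\begin{remark}\label{rem:mean}\rm
Suppose that $\Lambda_{kl}=0$ for $l<k$ and that $c_1,\dots,c_N>0$. The chain then moves upward to $M$, from where it jumps to $l$ at rate $c_l$. So the canonical rule is the running mean
\[
\rho_1=F(x_0),\qquad \rho_{k+1}=\frac{c_1F(x_1)+\dots+c_kF(x_k)}{c_1+\dots+c_k}.
\]
\end{remark}

\section{A Multiobjective Chambolle--Pock Method}\label{sec:cp}
\subsection{Numerical scheme and cycles}
Let $\tau,\sigma>0$ and $0<\omega\le1$. The multiobjective form of the method in \cite{CP} is
\begin{equation}\label{eq:cp}
\left\{\begin{aligned}
x_k&=\argmin_x\Big\{\Phi_{\rho_k}(x)+\ip{\xi_{k-1},Ax}+\frac1{2\tau}\nm{x-x_{k-1}}^2\Big\},\\
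\xi_k&=\xi_{k-1}+\sigma\big(Ax_k-b+\omega A(x_k-x_{k-1})\big).
\end{aligned}\right.
\end{equation}
It is a linear method with $q_k=(x_{k-1}-x_k)/\tau-A^\top\xi_{k-1}$. We take $\mu=0$ and write
\[
\kappa=\tau\sigma\nm A^2,\qquad a_k=Ax_k-b,\qquad d_k=x_k-x_{k-1},\qquad w_k=d_{k+1}-d_k.
\]
In the variables $x/\sqrt\tau$ and $\xi/\sqrt\sigma$, with constraint data $\sqrt{\tau\sigma}A$ and $\sqrt\sigma\,b$, both step sizes become one. We call this the \emph{normalized form}.

\begin{theorem}\label{thm:cycle}
Let $\tau\sigma<1$ and $\rho_k=F(x_{k-1})$.
\begin{itemize}
\item[(i)] If $\omega<1/2$, there are $\alpha>0$ and a regular polygon with vertices $v_1,\dots,v_m\in\R^2$ with the following property. For $f_j(x)=\frac\alpha2\nm{x-v_j}^2$, $A=I$ and $b=0$, the scheme \eqref{eq:cp} has a locally attracting periodic orbit on which $\nm{Ax_k-b}=1$.
\item[(ii)] If $\omega\ge1/2$ and $\nm A\le1$, every periodic orbit of \eqref{eq:cp} is constant.
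\end{itemize}
\end{theorem}
\begin{proof}
(i) Identify $\R^2$ with $\mathbb C$. Put $t=2\pi/m$, $z=e^{it}$ and $\alpha=\sigma(1-2\omega)/4$. The sequences
\[
x_k=z^k,\qquad \xi_k=\sigma\Big(\frac1{1-z^{-1}}+\omega\Big)z^k
\]
satisfy the dual update. They give $q_k=(\alpha+p)z^k$, where
\[
p=\frac\sigma2+\frac{i\sigma}2\cot\frac t2-\sigma\omega z^{-1}-\frac{1-z^{-1}}\tau-\alpha .
\]
As $m\to\infty$ we have ${\rm Re}\,p\to\alpha$ and $t\,{\rm Im}\,p\to\sigma$. Hence $\arg p=\pi/2-(\alpha/\sigma+o(1))t$, while $\arg(1-z^{-1})=\pi/2-t/2$. Since $0<\alpha/\sigma<1/4$, we can fix $m$ so that these arguments differ by less than $t/2$.

Take $v_j=-pz^j/\alpha$, with indices modulo $m$. Then $\nabla f_k(x_k)=q_k$. Moreover,
\[
f_j(x_k)-f_j(x_{k-1})=\ip{pz^j,(1-z^{-1})z^k}
\]
has its unique maximum at $j=k$. By \eqref{eq:weight}, we have an orbit of \eqref{eq:cp}.

Near this orbit the same index remains the only active one. Perturbations therefore obey a linear recursion with constant coefficients and characteristic polynomial
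\[
\chi(s)=\big((1+\tau\alpha)s-1\big)(s-1)+\kappa\big((1+\omega)s-\omega\big).
\]
Here $\chi(1)=\kappa>0$ and $\chi(-1)=4+2\tau\alpha-\kappa(1+2\omega)>0$. The product of the roots is $(1-\kappa\omega)/(1+\tau\alpha)\in(0,1)$. So both roots lie in the open unit disk.

(ii) By \eqref{eq:weight},
\[
\ip{q_k,d_{k+1}}\le\max_j[f_j(x_{k+1})-f_j(x_k)]\le\ip{q_{k+1},d_{k+1}}.
\]
In the normalized form, $q_k-q_{k+1}=w_k+A^\top(a_k+\omega Ad_k)$. Summing $\ip{q_k-q_{k+1},d_{k+1}}\le0$ over a period yields
\[
\sum_k\big(\nm{w_k}^2-\omega\nm{Aw_k}^2+(2\omega-1)\nm{Ad_k}^2\big)\le0.
\]
Thus $w_k=0$, and the periodic sequence $x_k$ is constant. Then $\xi_k$ has constant increments, so it is constant too.
\end{proof}

\begin{remark}\rm
Even for $\omega=1$, the last-iterate rule loses the uniform ergodic bound. Take $A=0$, $b=0$, $\tau=1$, $x_0=0$, $f_1(x)=|x-3|$ and $f_2(x)=N\,{\rm dist}(x,[2,3])$. The weak Pareto set is $[2,3]$ for every $N$, and the iterates are $1,2,2,\dots$. The mean of the first $N$ iterates is $2-1/N$, and comparison with $z=3$ gives $U(2-1/N)\ge1$.
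\end{remark}

\subsection{Discrete Lyapunov analysis}
From now on in this section, assume that
\begin{equation}\label{eq:size}
\tau\sigma\nm A^2<\min\{1,16\omega\}.
\end{equation}
As in the scalar analysis of \cite{Upa}, we test $q_k$ against the comparison point and against the \emph{next} iterate. We use the free mode with $\nu=0$, and the nonzero weights
\[
\Lambda_{k,k+1}=1,\quad\Lambda_{kM}=2\quad(k<N),\qquad\Lambda_{NM}=3,\qquad c_1=3,\quad c_l=2\quad(l\ge2).
\]
Then $\one^\top B=0$. By Remark~\ref{rem:mean}, the canonical rule does not depend on $N$. Together with the averaged iterates, it reads
\begin{equation}\label{eq:mean}
\rho_1=F(x_0),\qquad\rho_{k+1}=\frac1{2k+1}\sum_{l=1}^kc_lF(x_l),\qquad\bar x_k=\frac1{2k+1}\sum_{l=1}^kc_lx_l .
\end{equation}
With $z=x_M$, take for $Q$ the functional
\[
S_N(z):=\sum_{k,l}\Lambda_{kl}s_{kl}=\sum_{k=1}^{N-1}\ip{q_k,2(z-x_k)+d_{k+1}}+3\ip{q_N,z-x_N}.
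\]
Theorem~\ref{thm:canon} and \eqref{eq:gap} show that the iterates of \eqref{eq:cp} with the rule \eqref{eq:mean} satisfy
\begin{equation}\label{eq:transferred}
S_N(z)\le(2N+1)\,\Phi_{\rho_{N+1}}(z)\qquad\forall z\in\Omega .
\end{equation}
What remains is a computation that does not involve the objectives.

\begin{lemma}\label{lem:S}
Consider the normalized form under \eqref{eq:size}. For $z\in\Omega$ and $\zeta\in\R^r$, put $e_k=x_k-z$ and $y_k=\xi_k-\omega a_k-\zeta$. There are $C_0,C_1>0$, depending only on $\kappa$ and $\omega$, such that
\[
\begin{aligned}
S_N(z)\ge{}&(2N+1)\ip{\zeta,A\bar x_N-b}-C_0\big(\nm{e_0}^2+\nm{y_0}^2\big)\\
&+C_1\Big(\nm{e_N}^2+\nm{y_N}^2+\sum_{k=1}^{N-1}\big(\nm{w_k}^2+\nm{a_k}^2\big)\Big).
\end{aligned}
\]
\end{lemma}
\begin{proof}
We have $y_k=y_{k-1}+a_k$ and $-q_k=v_k+A^\top\zeta$, where $v_k=d_k+A^\top(y_{k-1}+\omega a_{k-1})$. Hence
\[
S_N(z)=(2N+1)\ip{\zeta,A\bar x_N-b}+\sum_{k=1}^{N-1}\ip{v_k,3e_k-e_{k+1}}+3\ip{v_N,e_N}.
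\]
Write $\Delta^+[X_k]=X_{k+1}-X_k$. Expanding the squares gives
\begin{align*}
\ip{d_k,3e_k-e_{k+1}}={}&\Delta^+\big[\nm{e_{k-1}}^2-\tfrac12\nm{d_k}^2\big]+\tfrac12\nm{w_k}^2,\\
\ip{y_{k-1},3a_k-a_{k+1}}={}&\Delta^+\big[\nm{y_{k-1}}^2-\ip{y_{k-1},a_k}+\tfrac12\ip{a_{k-1},a_k}\big]+\tfrac12\ip{a_k,Aw_k},\\
\ip{a_{k-1},3a_k-a_{k+1}}={}&\tfrac12\Delta^+\big[\nm{a_k}^2-\nm{a_{k-1}}^2-3\ip{a_{k-1},a_k}\big]\\
&+2\nm{a_k}^2-\tfrac12\ip{a_k,Aw_k}-\tfrac12\nm{Aw_k}^2.
\end{align*}
Therefore $\ip{v_k,3e_k-e_{k+1}}=V_{k+1}-V_k+W_k$, where
\begin{align*}
V_k={}&\nm{e_{k-1}}^2-\tfrac12\nm{d_k}^2+\nm{y_{k-1}}^2-\ip{y_{k-1},a_k}\\
&+\tfrac{1-3\omega}2\ip{a_{k-1},a_k}+\tfrac\omega2\big(\nm{a_k}^2-\nm{a_{k-1}}^2\big),\\
W_k={}&\tfrac12\nm{w_k}^2-\tfrac\omega2\nm{Aw_k}^2+\tfrac{1-\omega}2\ip{a_k,Aw_k}+2\omega\nm{a_k}^2 .
\end{align*}
Since $\nm{Aw_k}\le\sqrt\kappa\nm{w_k}$, the form $W_k$ is uniformly positive definite in $(w_k,a_k)$ when $\kappa(1-\omega)^2<16\omega(1-\omega\kappa)$. This is the inequality $\kappa(1-2\omega+17\omega^2)<16\omega$. It follows from \eqref{eq:size}, because $1-2\omega+17\omega^2$ is at most $1$ on $[0,2/17]$ and at most $16\omega$ on $[1/17,1]$.

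For the terminal term, put $T(e,d)=\frac12\nm e^2+\frac12\nm{e+d}^2$ and $h=Ad_N$. Then
\[
\begin{aligned}
V_N+3\ip{v_N,e_N}={}&T(e_N,d_N)-T(a_N,h)+\nm{y_N}^2+2\omega\nm{a_N}^2\\
&+\tfrac{1-\omega}2\big(\nm{a_N}^2+\ip{a_N,h}+\nm h^2\big)
\ \ge\ \tfrac{1-\kappa}2\nm{e_N}^2+\nm{y_N}^2 .
\end{aligned}
\]
Finally, substitute $a_1=a_0+Ad_1$ in $V_1$. The part that is quadratic in $d_1$ is at most $-\frac{1-\omega\kappa}2\nm{d_1}^2$. Young's inequality then gives $V_1\le C_0(\nm{e_0}^2+\nm{y_0}^2)$.
\end{proof}

\subsection{Convergence rate estimate}
\begin{theorem}\label{thm:cp}
Let Assumption~\ref{as:level} and \eqref{eq:size} hold, with $0<\omega\le1$. The iterates of \eqref{eq:cp} with the rule \eqref{eq:mean} satisfy, for $l\ge k\ge1$,
\begin{equation}\label{eq:rates}
|U(\bar x_k)|+\nm{A\bar x_k-b}\le\frac Ck,\qquad F(\bar x_l)\le\rho_{l+1}\le\rho_{k+1}+\frac Ck\one .
\end{equation}
The constant $C$ depends only on $\tau,\sigma,\omega,\nm A,\nm{x_0},\nm{\xi_0}$ and the radius $R$ of Lemma~\ref{lem:R}. Moreover, $\xi_k$ is bounded, ${\rm KKT}(x_k,\xi_k)\to0$, and $x_k$ converges to a weakly Pareto optimal point.
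\end{theorem}
\begin{proof}
We use the normalized form. By convexity, $F(\bar x_N)\le\rho_{N+1}$.

\emph{Step 1: rate and boundedness.} By \eqref{eq:transferred} and Lemma~\ref{lem:S}, the point $\bar x_N$ satisfies the hypothesis of Lemma~\ref{lem:R} with $\epsilon=C/N$. This proves the first bound in \eqref{eq:rates}.

Next take a KKT pair $(z,\zeta)$ for $\rho_{N+1}$ with norms at most $R$. By \eqref{eq:saddle}, $\Phi_{\rho_{N+1}}(z)\le\ip{\zeta,A\bar x_N-b}$. So \eqref{eq:transferred} and Lemma~\ref{lem:S} bound $\nm{e_N}$, $\nm{y_N}$ and $\sum_{k<N}(\nm{w_k}^2+\nm{a_k}^2)$ uniformly in $N$. Thus $x_k$ and $\xi_k$ are bounded, $\sum_k\nm{a_k}^2\le C$, and $w_k\to0$.

For every fixed $p$ we get $x_{k+p}-x_k-p\,d_{k+1}\to0$. Hence $\limsup\nm{d_k}\le C/p$, and so $d_k\to0$. It follows that $q_k+A^\top\xi_k\to0$, and the KKT residual tends to zero. For $z\in\Omega$,
\[
\min_j[f_j(x_k)-f_j(z)]\le\ip{q_k,x_k-z}=-\ip{d_k,x_k-z}-\ip{\xi_{k-1},a_k}\to0 .
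\]
So every cluster point of $x_k$ is weakly Pareto optimal.

\emph{Step 2: descent.} Put $\beta_k=c_k/(2k+1)$, $\delta_k=\Phi_{\rho_k}(x_k)$ and $\psi_k=\sum_{1\le i<k}\beta_i\delta_i$. Since $\rho_{k+1}-\rho_k=\beta_k(F(x_k)-\rho_k)$,
\begin{equation}\label{eq:rhopsi}
\rho_l-\rho_k\le(\psi_l-\psi_k)\one\qquad(l\ge k).
\end{equation}
For $k\ge2$, we obtain from \eqref{eq:weight} and $F(\bar x_{k-1})\le\rho_k$ that
\begin{equation}\label{eq:delta}
\delta_k\le\ip{q_k,x_k-\bar x_{k-1}}\le-\ip{d_k,x_k-\bar x_{k-1}}-\ip{\xi_{k-1},a_k}+\frac Ck .
\end{equation}
Take $\zeta=0$ in the definition of $y_k$. Since $\nm{x_k-\bar x_k}\le\nm{x_k-\bar x_{k-1}}$,
\begin{align*}
-\ip{d_k,x_k-\bar x_{k-1}}&\le\tfrac12\nm{x_{k-1}-\bar x_{k-1}}^2-\tfrac12\nm{x_k-\bar x_k}^2,\\
-\ip{\xi_{k-1},a_k}&\le\tfrac12\nm{y_{k-1}}^2-\tfrac12\nm{y_k}^2+\nm{a_k}^2+\nm{a_{k-1}}^2 .
\end{align*}
Therefore $\delta_k\le H_{k-1}-H_k+C/k$, where
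\[
H_k=\tfrac12\nm{x_k-\bar x_k}^2+\tfrac12\nm{y_k}^2+\sum_{i>k}\big(\nm{a_i}^2+\nm{a_{i-1}}^2\big)\in[0,C].
\]
As $\beta_k$ decreases, summation by parts gives $\psi_l-\psi_k\le C/k$ for $l\ge k\ge2$. With \eqref{eq:rhopsi}, this proves the rest of \eqref{eq:rates}.

The sequence $\rho_k$ is bounded, so $\psi_k$ is bounded below by \eqref{eq:rhopsi}. The one-sided bounds just proved show that both sequences converge. Their limits satisfy $\psi_\infty-\psi_k\le C/k$ for $k\ge2$, and \eqref{eq:rhopsi} holds for $l=\infty$.

\emph{Step 3: a unique cluster point.} We compare two cluster points, as in Opial's argument and its recent variants \cite{JR,BFN}. By \eqref{eq:delta}, $\limsup\delta_k\le0$. Hence every cluster point $z$ satisfies $F(z)\le\rho_\infty$. Put $\phi_k=\psi_k+\delta_k$. From \eqref{eq:weight} and \eqref{eq:rhopsi},
\[
t_k(z):=\psi_\infty-\phi_k-\ip{q_k,z-x_k}\ge0,\qquad\phi_{k+1}-\phi_k-\ip{q_k,d_{k+1}}\ge0 .
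\]
Add these inequalities with the weights $\Lambda$. By induction, $\sum_{k\le N}c_k\phi_k=(2N+1)\psi_{N+1}$. Hence
\[
2\sum_{k=1}^Nt_k(z)\le(2N+1)(\psi_\infty-\psi_{N+1})-S_N(z).
\]
The right side is bounded above, by Step 2 and Lemma~\ref{lem:S} with $\zeta=0$. So $\sum_kt_k(z)<\infty$.

For two cluster points $z,z'$ we have $t_k(z)-t_k(z')=\ip{d_k,z-z'}$, since $A(z-z')=0$. Consequently $\ip{x_k,z-z'}$ converges. Its limit equals both $\ip{z,z-z'}$ and $\ip{z',z-z'}$, so $z=z'$.
\end{proof}

In particular, if $\omega<1/2$ and $\tau\sigma<\min\{1,16\omega\}$, changing the reference alone removes the cycle of Theorem~\ref{thm:cycle}(i).

\section{Accelerated Multiobjective Primal-Dual Methods}\label{sec:acc}
\subsection{The KKT residual}
The method of \cite{LSY} stops on the KKT residual, for which no rate is proved there. We obtain a rate for an anchored method by transferring the scalar proof of Lieder \cite{Lie} and Kim \cite{Kim}, in the metric of \cite{HY}. Let $\tau\sigma\nm A^2<1$, so that
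\[
H=\begin{pmatrix}I/\tau&-A^\top\\-A&I/\sigma\end{pmatrix}
\]
is positive definite. Write $X_k=(x_k,\xi_k)$ and $\widehat X_0=X_0$. Compute $X_k$ by one step of \eqref{eq:cp} from $\widehat X_{k-1}$, with $\omega=1$ and $\rho_k=F(x_{k-1})$. Then put
\[
r_k=\widehat X_{k-1}-X_k,\qquad \widehat X_k=\frac{X_0+k(X_k-r_k)}{k+1}.
\]

\begin{corollary}
If $X_M=(x_M,\zeta)$ is a KKT pair for $F(x_N)$, then $\nm{r_N}_H\le\nm{X_0-X_M}_H/N$. Under Assumption~\ref{as:level}, it follows that ${\rm KKT}(x_N,\xi_N)=\mathcal O(1/N)$.
\end{corollary}
\begin{proof}
Use the optimal mode with $\mu=0$, and put $r_M=0$. For every datum and $k\le N$ we have $Hr_k=(q_k+A^\top\xi_k,\,b-Ax_k)$. Hence
\[
\eta_k:=\ip{r_{k+1}-r_k,X_{k+1}-X_k}_H=-s_{k,k+1}-s_{k+1,k}.
\]
Let $V_k=k^2\nm{r_k}_H^2+k\ip{r_k,X_k-X_0}_H$. Then $V_1=0$. For $k<N$, the relation $(k+1)(X_{k+1}+r_{k+1}-X_0)=k(X_k-r_k-X_0)$ gives $V_k-V_{k+1}=k(k+1)\eta_k$. Consequently,
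\[
\nm{X_0-X_M}_H^2-N^2\nm{r_N}_H^2=\nm{Nr_N+X_M-X_0}_H^2+2\sum_{k<N}k(k+1)\eta_k+2N\eta_N .
\]
This is a symmetric tridiagonal certificate with $\nu=0$ and $c=0$, so Corollary~\ref{cor:last} applies. Finally, ${\rm KKT}(x_N,\xi_N)\le\nm{Hr_N}$, and Lemma~\ref{lem:R} provides a bounded choice of $X_M$.
\end{proof}

\subsection{Proximal gradient steps}
Let $f_j=h_j+g_j$, where both terms are finite and convex and $\nabla h_j$ is $L$-Lipschitz. Take $\mu=0$ in $s_{kl}$. For $k\le N$, let $y_k$ be a linear expression of the same kind as $u_k$. In step $k$ of \eqref{eq:step}, keep the references and replace $f_j(x)$ by
\[
f_j^k(x)=h_j(y_k)+\ip{\nabla h_j(y_k),x-y_k}+g_j(x).
\]
With the last-iterate rule, this is the subproblem of \cite{TFY2}.

\begin{theorem}\label{thm:grad}
Suppose that an estimate has a certificate compatible with $P$ when $s_{kl}$ is replaced in \eqref{eq:cert} by $s_{kl}-\frac L2\nm{x_k-y_k}^2$ for $k\le N$. Then it holds for the linearized method, with any number of objectives.
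\end{theorem}
\begin{proof}
Put $\epsilon_k=\frac L2\nm{x_k-y_k}^2$. We have $F^k\le F$ and $F(x_k)\le F^k(x_k)+\epsilon_k\one$. So the number $t_k=\epsilon_k-\ip{\lambda_k,F(x_k)-F^k(x_k)}$ is nonnegative. By \eqref{eq:weight} for $F^k$, for all $\lambda\in\Delta_m$,
\[
s_{kl}-\epsilon_k\le\ip{\lambda_k,F(x_l)-F(x_k)}-t_k,\qquad\ip{\lambda-\lambda_k,F(x_k)-\rho_k}\le t_k .
\]
By \eqref{eq:key}, the left side of \eqref{eq:est} is now at most $\sum_{k=1}^Nt_k(B_{kk}-E_{kk})$. This is nonpositive, because $E_{kk}=B_{kk}+\sum_{l>k}B_{kl}G_{lk}\ge B_{kk}$.
\end{proof}

\subsection{A continuous model for composite objectives}
It is asked in \cite[Section 7]{LSY} how to obtain multiobjective proximal gradient methods from a continuous model. In the flow of that paper, $x$ is a weighted mean of a second variable $v$. Remark~\ref{rem:mean} suggests evaluating $g=(g_1,\dots,g_m)$ at $v$ and comparing it with its own running mean.

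Let the $h_j$ now be $\mu$-strongly convex with $\mu\ge0$, and put
\[
\Psi(v;y,x,\rho)=\max_j\big[\ip{\nabla h_j(y),v-x}+g_j(v)-\rho_j\big].
\]
Let $\theta'=-\theta$ and $\gamma'=\mu-\gamma$ with $\theta_0,\gamma_0>0$, and let $\rho(0)=\rho_0=g(x_0)$. Consider
\begin{equation}\label{eq:flow}
\begin{gathered}
x'=v-x,\qquad\rho'=g(v)-\rho,\qquad\theta\xi'=Av-b,\\
\gamma v'\in\mu(x-v)-A^\top\xi-\partial_v\Psi(v;x,x,\rho).
\end{gathered}
\end{equation}
We discretize it as in \cite{LSY}. Omit the index $k$ and write $+$ for $k+1$. Choose $\alpha>0$ with $\alpha^2(L\theta/(1+\alpha)+\nm A^2)\le\gamma\theta$. Set $y=(x+\alpha v)/(1+\alpha)$, $\hat\xi=\xi+\alpha(Av-b)/\theta$, and
\begin{equation}\label{eq:imex}
\begin{gathered}
\frac\gamma\alpha(v_+-v)\in\mu(y-v_+)-A^\top\hat\xi-\partial_v\Psi(v_+;y,x,\rho),\qquad\xi_+=\xi+\frac\alpha\theta(Av_+-b),\\
(x_+,\rho_+,\theta_+,\gamma_+)=\frac{(x,\rho,\theta,\gamma)+\alpha\,(v_+,g(v_+),0,\mu)}{1+\alpha}.
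\end{gathered}
\end{equation}
The update of $v$ is one multiobjective proximal gradient subproblem. For $g=0$ we recover the flow and the scheme of \cite{LSY}, and the proof below follows their Lyapunov analysis.

\begin{theorem}
The system \eqref{eq:flow} has a global locally absolutely continuous solution. Under Assumption~\ref{as:level}, every such solution satisfies $|U(x(t))|+\nm{Ax(t)-b}=\mathcal O(e^{-t})$, and \eqref{eq:imex} satisfies $|U(x_k)|+\nm{Ax_k-b}=\mathcal O(\theta_k)$.
\end{theorem}
\begin{proof}
In both cases, Jensen's inequality gives $\rho\ge g(x)$. For $z\in\Omega$ and $\zeta\in\R^r$, put $\pi=\min_j[h_j(x)+\rho_j-f_j(z)]$ and
\[
\mathcal E=\pi+\ip{\zeta,Ax-b}+\frac\gamma2\nm{v-z}^2+\frac\theta2\nm{\xi-\zeta}^2 .
\]
Let $q$ be the selected subgradient of $\Psi$. Along the flow, almost everywhere,
\[
\pi'\le\Psi(v)\le\Psi(z)+\ip{q,v-z}\le-\pi-\tfrac\mu2\nm{x-z}^2+\ip{q,v-z}.
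\]
Differentiating the other terms and using \eqref{eq:flow} gives $\mathcal E'\le-\mathcal E-\frac\mu2\nm{v-x}^2$.

The right side of \eqref{eq:flow} is upper semicontinuous with nonempty compact convex values, so local solutions exist \cite[Section 2.1]{AC}. We have $\pi\ge-C(1+\nm x)$ and $\nm{x(t)}\le\max\{\nm{x_0},\sup_{s\le t}\nm{v(s)}\}$. On a bounded time interval, the bound on $\mathcal E$ therefore bounds $v$, and then $x$, $\rho$ and $\xi$. So solutions extend to $[0,\infty)$.

For the scheme, let $\tilde\pi\le\pi$ be defined like $\pi$, with each $h_j$ linearized at $y$. Then
\[
\pi_+\le\tilde\pi+\tfrac\alpha{1+\alpha}\Psi(v_+)+\tfrac L2\nm{x_+-y}^2,\qquad
\Psi(v_+)\le-\tilde\pi-\tfrac\mu2\nm{y-z}^2+\ip{q,v_+-z}.
\]
Moreover, \eqref{eq:imex} gives
\begin{align*}
2\alpha\ip{q+A^\top\hat\xi,v_+-z}\le{}&\gamma\nm{v-z}^2-(\gamma+\alpha\mu)\nm{v_+-z}^2\\
&-\gamma\nm{v_+-v}^2+\alpha\mu\nm{y-z}^2,\\
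2\alpha\ip{\zeta-\hat\xi,Av_+-b}\le{}&\theta\big(\nm{\xi-\zeta}^2-\nm{\xi_+-\zeta}^2+\nm{\xi_+-\hat\xi}^2\big).
\end{align*}
Combining these four inequalities, we obtain
\[
(1+\alpha)\mathcal E_+-\mathcal E\le\tfrac{(1+\alpha)L}2\nm{x_+-y}^2+\tfrac\theta2\nm{\xi_+-\hat\xi}^2-\tfrac\gamma2\nm{v_+-v}^2 .
\]
Here $x_+-y=\frac\alpha{1+\alpha}(v_+-v)$ and $\xi_+-\hat\xi=\frac\alpha\theta A(v_+-v)$, so the right side is nonpositive by the choice of $\alpha$. Thus $\mathcal E/\theta$ is nonincreasing in both cases, and Lemma~\ref{lem:R} gives the rates.
\end{proof}

The sequence $\theta_k$ is the one in \cite[Corollary 5.1]{LSY}. With the step sizes used there, it is $\mathcal O(1/k)$, and $\mathcal O(1/k^2)$ when $\mu>0$.

\section{Conclusion}\label{sec:end}
For proximal primal-dual methods with fixed coefficients that satisfy Assumption~\ref{as:nr}, the validity of an estimate \eqref{eq:est} for arbitrarily many objectives is equivalent to a sign condition on a single objective proof. This explains why Lyapunov arguments of the type in \cite{LSY} survive the usual substitution, and it shows how to choose the references when a proof does not.

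The necessity part uses $N+2$ objectives, and it does not bound the dimension or the Lipschitz constants. We do not have a characterization for a fixed number of objectives, or a converse to Theorem~\ref{thm:grad} for a prescribed $L$. The canonical rule depends on the certificate and, in general, on the horizon. We have also not proved that the multipliers in Theorem~\ref{thm:cp} converge.

\end{document}
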